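\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bt}{\mathbf{t}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Shortest confidence intervals under constrained dependence,\\ and the uncomputability of their limiting length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent How precisely can a mean be estimated when only some edges of the dependency graph, and bounds on its degrees, are known? We answer this question for outcomes with finitely many values, when the recorded edges and degree bounds repeat over many groups of fixed size. Unrecorded edges may join any two units. We construct a Wald-type interval with uniform asymptotic coverage, and show that no interval with this guarantee has a smaller limiting length when the groups are independent with a common, strictly positive law. The integer programming interval of Aronow, Crawford and Zubizarreta has the optimal length for independent, identically distributed outcomes, but can be too long by an arbitrarily large factor. Our main result is that the optimal limiting length is uncomputable. No algorithm, given the design and the law of a group, produces upper bounds converging to it, even for binary outcomes on recruitment forests. The proof uses degree constraints to encode the subgroup tests that refute the Aldous--Lyons conjecture.\\[1em]
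\textbf{Keywords} dependency graph, efficiency bound, link-tracing design, sharp variance bound, undecidability
\end{abstract}

\section{Introduction}

A link-tracing study reveals who recruited whom and how many contacts each subject has. The other ties among the subjects remain hidden, and any of them may carry dependence between outcomes. \citet{acz} formalized this situation with a partially observed dependency graph \citep{br}. They maximized a variance estimate over all graphs compatible with the recorded edges and degrees, using an integer program, and formed a Wald-type interval from the result. Their maximum is sharp as a bound on that particular estimate. It leaves open how short a valid interval can be, and whether some better program would give the answer.

In this paper we settle both questions for finitely valued outcomes and designs made of many copies of a fixed pattern. We first identify the sharp variance bound, which is a maximum over compatible \emph{distributions}. It differs from a maximum over graphs because observed dependence restricts hidden dependence: whatever is strongly correlated with one unit is also correlated with that unit's near copies, and uses up their degrees. The bound yields a single valid interval that is asymptotically shortest at every strictly positive law of independent, identically distributed groups (Theorem~\ref{thm:opt}). We then prove that no algorithm computes this bound, or approaches it from above, for all designs (Theorem~\ref{thm:unc}). This holds even when outcomes are binary and each subject recruits at most two others. Thus the efficiency bound for a sample proportion is a well-defined but uncomputable function of the design and the distribution. Every valid general method with a computable limiting length is too conservative somewhere.

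The closest statistical work treats known dependence structures. \citet{agl} obtained sharp variance bounds for randomized experiments by maximizing over joint laws with given marginals, and our bound follows the same principle. \citet{hms} and \citet{yap} optimize conservative quadratic bounds by convex programming. \citet{gd} and \citet{pw} give conservative estimators under network interference. Our negative result rests on the undecidability theorem of \citet{bclv} and \citet{bcv}, which builds on \citet{mip} and disproves a conjecture of \citet{al}. Our contribution there is the reduction to a problem in which hidden edges have no labels, their only constraints are degrees, and the competitors are arbitrary joint distributions. Undecidability was known for exact questions about sparse graph limits \citep{csoka} and conditional independence \citep{li,ky}. We know of no earlier result of this kind for variance bounds under constrained dependence.

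\section{Setting}

Outcomes take values in a finite set $\X\subset\mathbb{R}$ with at least two elements.

\begin{definition}[Dependency graph]
A graph on the units is a dependency graph for their outcomes if any two disjoint sets of units with no edge between them have independent outcome vectors.
\end{definition}

A \emph{design} consists of a graph $H$ on $\{1,\ldots,k\}$ and integers $d_i\ge\deg_H(i)$. Write $h_i=d_i-\deg_H(i)$. The graph $H$ need not be connected; it may, for instance, consist of several recruitment trees of different shapes.

\begin{assumption}[Observed data and asymptotic scaling]\label{as:1}
There are $n=mk$ units $(x,i)$, arranged in groups $x=1,\ldots,m$ with positions $i=1,\ldots,k$. We observe all outcomes $X_{xi}$, the recorded graph $\G_R$, which has a copy of $H$ on each group, and the degree bound $d_i$ of each unit $(x,i)$. The design is fixed and $m\to\infty$.
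\end{assumption}

Assumption~\ref{as:1} is in force throughout. As in \citet{acz}, degrees act as upper bounds because a subject's contacts need not be sampled.

\begin{definition}[Compatibility]
A graph is compatible if it contains $\G_R$ and respects the degree bounds. A law on $\X^n$ is compatible if it has a compatible dependency graph. The set of compatible laws is $\Q_m$.
\end{definition}

Groups need not be independent or identically distributed. Point masses are compatible, and compatibility is preserved by permuting groups and by placing independent samples side by side. For $Q\in\Q_m$, let
\[
\mu(Q)=\E_Q[\overline X],\qquad v(Q)=n\,\var_Q(\overline X),
\]
and let $p(Q)$ be the average of the $m$ group marginals, a probability vector on $\X^k$. The target is $\mu(Q)$.

\begin{definition}[Honesty and length]
Fix $\alpha\in(0,1)$. A sequence of intervals $C_m$ is honest if
\[
\liminf_{m\to\infty}\ \inf_{Q\in\Q_m}Q\{\mu(Q)\in C_m\}\ge1-\alpha .
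\]
A benchmark is a law $P\in\Q_1$ that gives positive probability to every point of $\X^k$. The intervals have half-length at most $\ell$ at $P$ if, for every $\epsilon>0$,
\[
P^m\{\sqrt n\,|C_m|/2\le\ell+\epsilon\}\to1,
\]
where $P^m$ is the law of $m$ independent groups with law $P$.
\end{definition}

Independence of the groups is used only to compare lengths. Coverage is required over all of $\Q_m$.

\section{Variance estimation}

\subsection{General case}

\begin{definition}[Sharp variance bound]
Let $\mathcal S$ be the closure of $\{(p(Q),v(Q)):Q\in\Q_m,\ m\ge1\}$. For a probability vector $p$ on $\X^k$, set
\[
v^*(p)=\max\{v:(p,v)\in\mathcal S\}.
\]
\end{definition}

\begin{lemma}\label{lem:concave}
The function $v^*$ is well defined, nonnegative, concave and upper semicontinuous. If $p\ge cp'$ entrywise, with $0\le c<1$, then $v^*(p)\ge c\,v^*(p')$.
\end{lemma}

\begin{proof}
Outcomes and degrees are bounded, so $\mathcal S$ is compact. Point masses show that it contains $(p,0)$ for every $p$. Placing independent samples side by side averages their pairs $(p,v)$, with weights proportional to their sizes. Hence $\mathcal S$ is convex, and the first claim follows. For the second, write $p=cp'+(1-c)p''$.
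\end{proof}

Let $\hat p$ be the empirical distribution of the $m$ group vectors, and let $\|\cdot\|$ be the $\ell_1$ norm. Our estimator is
\begin{equation}\label{eq:vhat}
\hat v=\sup\{v(Q):\ Q\in\Q_m,\ \|p(Q)-\hat p\|\le m^{-1/4}\}.
\end{equation}
The point mass at the observed data is always feasible.

We will use the following \emph{padding construction} twice. Fix a strictly positive $P$ and $\delta\in(0,1)$. By the definition of $v^*$, there is a compatible law $Q_0$, on $m_0$ groups say, with
\[
v(Q_0)\ge v^*(P)-\delta\qquad\text{and}\qquad(1-\delta)p(Q_0)<P\ \text{ in every entry}.
\]
Put $J=\lfloor(1-\delta)m/m_0\rfloor$. Let $c$ be a vector of nonnegative integers, indexed by $\X^k$, with sum $m-Jm_0$. Define $Q^c\in\Q_m$ by taking $J$ independent copies of $Q_0$ and adding nonrandom groups whose values have counts $c$. Then
\begin{equation}\label{eq:pad}
m\,p(Q^c)=Jm_0\,p(Q_0)+c,\qquad v(Q^c)=\frac{Jm_0}{m}\,v(Q_0)\to(1-\delta)v(Q_0).
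\end{equation}
Every entry of $mP-Jm_0\,p(Q_0)$ is at least a positive constant times $m$.

\begin{proposition}\label{prop:vhat}
We have $\inf_{Q\in\Q_m}Q\{\hat v\ge v(Q)\}\to1$. If $Q_m\in\Q_m$ and $p(Q_m)$ converges to a strictly positive $P$, then $\hat v\to v^*(P)$ in probability under $Q_m$.
\end{proposition}

\begin{proof}
Each group is joined to at most $\sum_ih_i$ other groups, so $\E_Q\|\hat p-p(Q)\|^2=O(1/m)$ uniformly in $Q$. By Chebyshev's inequality, $Q$ itself is feasible in \eqref{eq:vhat} with probability $1-O(m^{-1/2})$.

Under $Q_m$ we have $\hat p\to P$ in probability, so upper semicontinuity gives $\hat v\le v^*(P)+o_p(1)$. Conversely, round $m\hat p-Jm_0\,p(Q_0)$ to an integer vector $c$ with the same sum. With probability tending to one, $c$ is nonnegative and $Q^c$ is feasible. By \eqref{eq:pad}, $\hat v\ge(1-\delta)(v^*(P)-\delta)-o_p(1)$, and $\delta$ is arbitrary.
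\end{proof}

\subsection{Closed-form bounds and the integer program}

On our scale, the estimator of \citet{acz} is
\[
\hat v_{\rm IP}=\frac1n\max_{\mathbf A}\Big[\sum_u(X_u-\overline X)^2+\sum_{u,u'}\mathbf A_{uu'}(X_u-\overline X)(X_{u'}-\overline X)\Big],
\]
where $u,u'$ range over units and $\mathbf A$ over the adjacency matrices of compatible graphs. This is a maximum weight degree-constrained subgraph problem, so it can be solved in polynomial time \citep{gabow}. Its limit is elementary. In the next statement, $(X_1,\ldots,X_k)$ has law $P$ and $\mu=k^{-1}\sum_i\E X_i$.

\begin{proposition}\label{prop:closed}
Let $P$ be a benchmark. Under $P^m$, the estimator $\hat v_{\rm IP}$ converges in probability to
\[
v_{\rm IP}(P)=\frac1k\Big[\sum_i(1+h_i)\E(X_i-\mu)^2+2\sum_{\{i,j\}\in H}\E(X_i-\mu)(X_j-\mu)\Big].
\]
Moreover,
\begin{equation}\label{eq:closed}
v^*(P)\le\frac1k\Big[\var\Big(\sum_iX_i\Big)+\sum_ih_i\var(X_i)\Big],
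\end{equation}
with equality if $X_1,\ldots,X_k$ are independent. If they also have a common mean, then $v_{\rm IP}(P)=v^*(P)$.
\end{proposition}

\begin{proof}
Since $2ab\le a^2+b^2$, the unrecorded edges contribute at most $\sum_{x,i}h_i(X_{xi}-\overline X)^2$ to the maximum. This is attained up to $O(1)$: split the units having position $i$ and a given outcome into cliques of size $h_i+1$, leaving at most $h_i$ of them over. The law of large numbers gives the limit.

For $Q\in\Q_m$, the covariances between different groups likewise sum to at most $\sum_{x,i}h_i\var_Q(X_{xi})$. For any function of a group vector, its variance averaged over the groups is at most its variance under $p(Q)$. Apply this to the group total and to each coordinate, and let $p(Q)\to P$, to obtain \eqref{eq:closed}.

If $P$ is a product law, take $m$ divisible by every $h_i+1$. Split the units in position $i$ into cliques of size $h_i+1$, and give each clique one independent draw of $X_i$. This law has $p(Q)=P$ and attains \eqref{eq:closed}. The last claim follows by comparing the two formulas.
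\end{proof}

Away from independence the two bounds can be far apart. Let $H$ be a single edge with $(h_1,h_2)=(0,h)$. Let $X_1$ be a fair bit, and obtain $X_2$ by flipping it with probability $\epsilon$. Under any compatible law the $X_{x1}$ are independent, and each difference $X_{x2}-X_{x1}$ is correlated with at most $h$ others. Writing the total as $2\sum_xX_{x1}+\sum_x(X_{x2}-X_{x1})$ gives
\[
v^*(P)\le\tfrac12\big(1+\sqrt{(1+h)\epsilon}\,\big)^2,\qquad\text{whereas}\qquad v_{\rm IP}(P)=\tfrac18(4+h-4\epsilon).
\]
With $\epsilon=1/(1+h)$, the ratio $v_{\rm IP}/v^*$ tends to infinity with $h$.

With unequal means the integer program can also be too small. Let $H$ be a path on three vertices, with all $h_i=0$ and independent bits of means $2/3,1/6,2/3$. Then $v_{\rm IP}(P)=19/108$, while $v(P^m)=21/108$. This is an instance of the known downward bias of indefinite kernels under heterogeneous means \citep{gd,yap}.

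\section{Wald-type confidence intervals}

Let $z$ be the $1-\alpha/2$ quantile of the standard normal distribution function $\Phi$, and define
\[
C_m^*=\overline X\pm z\sqrt{(\hat v+m^{-1/8})/n}.
\]
The added term protects against degenerate variances. We compare $C_m^*$ with all honest intervals, whatever their center or form.

\begin{theorem}\label{thm:opt}
For every finite $\X$ and every design, the intervals $C_m^*$ are honest. At every benchmark $P$,
\[
\sqrt n\,|C_m^*|/2\to z\sqrt{v^*(P)}\quad\text{in probability},
\]
and any honest sequence of intervals with half-length at most $\ell$ at $P$ has $\ell\ge z\sqrt{v^*(P)}$.
\end{theorem}

\begin{proof}
For $n$ uniformly bounded summands with a dependency graph of bounded degree, the Kolmogorov distance from the standardized sum to $N(0,1)$ is $O((n/s^3)^{1/2})$, where $s^2$ is the variance of the sum \citep{br}. This tends to zero uniformly over laws with $v(Q)\ge m^{-1/4}$. For such laws, Proposition~\ref{prop:vhat} gives the required coverage. For the others, Chebyshev's inequality bounds the probability of noncoverage by $m^{-1/8}/z^2$. The limiting length also follows from Proposition~\ref{prop:vhat}.

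For the lower bound we use the classical device of a nearly flat local prior, placed on the nonrandom groups of the padding construction. We may assume $v^*(P)>0$, and take $\delta$ small enough that $v(Q_0)>0$. Let $K=|\X|^k$. Round $mP-Jm_0\,p(Q_0)$ to an integer vector $c_0$ with the same sum. Fix $R\ge1$, and let $U$ be uniform on the vectors in $\mathbb Z^K$ that have sum zero and whose first $K-1$ entries lie in $[-R\sqrt m,R\sqrt m]$. For large $m$, the vector $c_0+U$ is always nonnegative.

Draw $U$, draw the outcomes from $Q^{c_0+U}$, and permute the groups uniformly at random. Write $\Pr$ for the joint law and $\mu=\mu(Q^{c_0+U})$. Given $U$ and the permutation, the law of the data is compatible. Hence honest intervals satisfy
\begin{equation}\label{eq:cover}
\liminf\Pr(\mu\in C_m)\ge1-\alpha.
\end{equation}
The vector of counts is $F=m\hat p=F_0+c_0+U$, where $F_0$ counts the groups in the copies of $Q_0$ and is independent of $U$. Given $(F_0,U)$, the data are a uniform arrangement with counts $F$. The same holds under $P^m$ given $F$.

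We first show that the intervals remain short under $\Pr$. The vector $(F-mP)/\sqrt m$ is tight. Because of the summand $U$, every value of $F$ has probability $O(m^{-(K-1)/2})$. For fixed $R'$, Stirling's formula shows that under $P^m$ every count vector with $\|F-mP\|\le R'\sqrt m$ has probability at least a constant times $m^{-(K-1)/2}$. The likelihood ratio of the data is therefore bounded on this region. It follows that events whose $P^m$-probability tends to zero also have $\Pr$-probability tending to zero. Thus, for any $\ell'>\ell$,
\begin{equation}\label{eq:short}
\Pr(\sqrt n\,|C_m|\le2\ell')\to1.
\end{equation}

Next we show that the error $\xi=\sqrt n(\overline X-\mu)$ is nearly independent of the data. The nonrandom groups cancel in $\xi$, so it is a function of $F_0$ alone. It converges in law to $N(0,(1-\delta)v(Q_0))$. Round $\E F_0$ to an integer vector $b$ with the same sum. Given $F_0$, the total variation distance between the laws of $F_0+U$ and $b+U$ is at most $\|F_0-b\|/(R\sqrt m)$. Its expectation is at most $B/R$, for a constant $B$ that depends on neither $m$ nor $R$. So the joint law of $\xi$ and the data is within $B/R$ of a product law with the same marginal for $\xi$.

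If $\mu\in C_m$ and $\sqrt n\,|C_m|\le2\ell'$, then $\xi$ lies in an interval of length $2\ell'$ determined by the data. Together with \eqref{eq:cover} and \eqref{eq:short}, this gives
\[
1-\alpha\le\limsup_m\ \sup_t\Pr(|\xi-t|\le\ell')+\frac BR
=2\Phi\bigg(\frac{\ell'}{\sqrt{(1-\delta)v(Q_0)}}\bigg)-1+\frac BR .
\]
Letting $R\to\infty$ and $\ell'\downarrow\ell$ yields $\ell^2\ge z^2(1-\delta)(v^*(P)-\delta)$. Finally, let $\delta\downarrow0$.
\end{proof}

\section{Application: binary outcomes on recruitment forests}

By Theorem~\ref{thm:opt}, $v^*$ is the efficiency bound for our problem. Examples of compatible laws bound it from below, through Lemma~\ref{lem:concave}. Conservative inference calls for bounds from above. We now show that these cannot be made sharp by any algorithm, even for a prevalence estimated from recruitment trees.

\begin{theorem}\label{thm:unc}
Let $\X=\{0,1\}$. There is no algorithm that, given any design in which $H$ is a forest of maximum degree at most three and any benchmark $P$ with rational probabilities, lists a sequence of rational numbers with infimum $v^*(P)$. In particular, no algorithm computes $v^*(P)$ to a prescribed accuracy from these inputs.
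\end{theorem}

The proof occupies the rest of this section. We construct designs in which a nearly maximal variance forces the units into cliques of nearly identical outcomes. The sizes of the cliques force their composition, so that they define permutations. A few units that each depend on two cliques then force relations among these permutations.

\subsection{Subgroup tests}

A \emph{subgroup test} consists of a finitely generated free group and a rational probability distribution on finitely many challenges. A challenge is a finite set of group elements, together with a rule that accepts or rejects each of its subsets. An action of the group on a finite set is scored by drawing a challenge and a uniform point, and applying the rule to those elements of the challenge that fix the point. The following result combines the correspondence between games and tests in \citet{bclv} with the main theorem of \citet{bcv}.

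\begin{proposition}[Bowen, Chapman, Lubotzky and Vidick]\label{prop:bclv}
An algorithm converts any Turing machine into a subgroup test with the following properties. If the machine halts, some finite action is accepted with probability one. If it does not halt, the supremum of the acceptance probability over finite actions is less than one.
\end{proposition}

We use this in a form without inverses. A \emph{word test} consists of a finite alphabet, the set $W$ of all words of length at most some $L\ge2$, and a family $\mathcal F$ of subsets of $W$. Let $e$ be the empty word. Given a permutation $\pi_s$ of a finite nonempty set $\Omega$ for each letter $s$, put $\pi_e=\mathrm{id}$ and $\pi_{sw}=\pi_s\pi_w$. A point $y\in\Omega$ \emph{passes} if $\{w\in W:\pi_wy=y\}\in\mathcal F$.

Given a subgroup test, take the generators and their formal inverses as letters. Fix a spelling of each element of each challenge, and choose $L$ so that $W$ contains these spellings. Let $\mathcal F$ consist of the sets that satisfy all challenges of positive probability and contain $s^{-1}s$ for every generator $s$. If a fraction $1-o(1)$ of the points pass, then $\pi_{s^{-1}}$ agrees with $\pi_s^{-1}$ on a fraction $1-o(1)$. The action generated by the $\pi_s$ is then accepted with probability $1-o(1)$. So a halting machine gives a word test that all points can pass, and any other machine gives one whose passing fraction is bounded away from one.

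\subsection{The design}

Fix a word test. All of the following objects can be computed from it.

\paragraph{Roles and links.}
We define a finite set of \emph{roles}, partitioned into \emph{sorts}. The main sort has one role for each $w\in W$. For each letter $s$ and each word $w$ of length less than $L$, we add two new sorts $\{\beta^-,\beta^+\}$ and $\{\gamma^-,\gamma^+\}$ and three \emph{links},
\begin{equation}\label{eq:links}
(w\to sw\,;\ \beta^-\to\beta^+),\qquad(\beta^-\to\beta^+;\ \gamma^-\to\gamma^+),\qquad(\gamma^-\to\gamma^+;\ e\to s).
\end{equation}
A link $(a\to a';\,b\to b')$ joins two different sorts, and has two \emph{ends}, $\{a,b\}$ and $\{a',b'\}$. Any two sorts are joined by at most one link. Let $\Delta_\sigma$ be four times the number of links involving the sort $\sigma$, and fix an integer $M>\max_\sigma\Delta_\sigma$.

\paragraph{Weights.}
Give each role $a$ a weight $\omega_a$, a positive multiple of $M$, and let $D_\sigma=\sum_{a\in\sigma}\omega_a$. We require that
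\begin{enumerate}
\item[(W1)] the totals $D_\sigma$ are distinct;
\item[(W2)] if $\sum_{a\in\sigma}n_a\omega_a=D_\sigma$ with nonnegative integers $n_a$, then every $n_a=1$.
\end{enumerate}
The usual digit encoding from subset-sum reductions achieves this. For a sort with $q$ roles, start with the weights $(q+1)^q+(q+1)^j$, $0\le j<q$. Their total is less than $(q+1)^{q+1}$, so any representation of it has at most $q$ terms. Comparing digits in base $q+1$ gives (W2). Now multiply the weights of each sort by a suitable multiple of $M$ to obtain (W1).

\paragraph{Tiles.}
A \emph{tile} has a \emph{block} of $\omega_a$ units for each role $a$, and a \emph{sensor} of two units for each end of each link. Let $\kappa$ be the number of its units. The degree bounds are
\begin{equation}\label{eq:deg}
d+1=\begin{cases}
D_\sigma+\Delta_\sigma&\text{for a unit in a block of sort }\sigma,\\
D_\sigma+\Delta_\sigma+D_{\sigma'}+\Delta_{\sigma'}-4&\text{for a unit in a sensor joining }\sigma\text{ and }\sigma'.
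\end{cases}
\end{equation}
Arrange each block in a path. Join each unit of the sensor $\{a,b\}$ to one unit of block $a$ and one of block $b$, using no block unit twice. This is possible because $\omega_a\ge M$. The recorded edges are those of a spanning forest of this graph, which has maximum degree at most three.

\paragraph{Types.}
A \emph{type} $t$ is an equivalence relation $\sim_t$ on the roles that relates only roles of the same sort and satisfies $\{w\in W:w\sim_te\}\in\mathcal F$. Let $T$ be the number of types. The law $P_t$ on a tile is defined as follows. Draw an independent fair bit for each equivalence class, and let $S_a$ be the bit of the class of $a$. Every unit of block $a$ has outcome $S_a$. The two units of the sensor $\{a,b\}$ have outcomes $S_aS_b$ and $1-S_aS_b$. The total outcome of the tile is therefore $\sum_a\omega_aS_a$ plus a constant.

Joining any two units that use a common bit gives a dependency graph for $P_t$ that contains the recorded forest. It respects the degree bounds, because the right side of \eqref{eq:deg} counts all units of the tile that use a bit of the sort or sorts concerned.

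For a list $\bt=(t_1,\ldots,t_N)$ of types, consider the design whose group consists of $N$ tiles, and let $P_\bt=P_{t_1}\times\cdots\times P_{t_N}\in\Q_1$. We will compare $v^*(P_\bt)$, computed in this design, with
\[
v^\circ=\frac1{4\kappa}\sum_\sigma D_\sigma^2 .
\]
A \emph{port} is a pair $(y,a)$ of a tile and a role. A sensor $\{a,b\}$ in tile $y$ \emph{touches} a set of ports if the set contains $(y,a)$ or $(y,b)$.

\subsection{From permutations to distributions}

\begin{lemma}\label{lem:complete}
Suppose that all points pass the word test for some permutations. Then for each $N>T$ there is a list $\bt$ of length $N$ with $v^*(P_\bt)\ge(1-T/N)v^\circ$.
\end{lemma}

\begin{proof}
Take one tile for each $y\in\Omega$, and partition the ports into \emph{nodes}. The nodes of the main sort are $\{(\pi_wy,w):w\in W\}$, for $y\in\Omega$. For an added sort $\beta$ belonging to the letter $s$, they are $\{(y,\beta^-),(\pi_sy,\beta^+)\}$, and similarly for $\gamma$. Give each node an independent fair bit, and fill in the blocks and sensors as before.

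Each tile $y$ then has law $P_t$, where $a\sim_tb$ means that $(y,a)$ and $(y,b)$ lie in one node. This relation is a type, because $w\sim_te$ exactly when $\pi_wy=y$. The total outcome has variance $|\Omega|\kappa v^\circ$.

Again join units that use a common bit. The bit of a node of sort $\sigma$ is used by exactly $D_\sigma+\Delta_\sigma$ units. For every arrow $a\to a'$ in \eqref{eq:links}, the node of $(y,a)$ contains $(\pi_sy,a')$. Consequently the sensor $\{a,b\}$ in tile $y$ and the sensor $\{a',b'\}$ in tile $\pi_sy$ touch the same two nodes, and their four units use both bits. So the degree bounds \eqref{eq:deg} hold.

It remains to arrange tiles into groups. Let $f_t$ be the fraction of the tiles that have type $t$. Choose a list $\bt$ of length $N$ containing each $t$ at least $\lceil(N-T)f_t\rceil$ times. Take $m=J|\Omega|$ groups and $(N-T)J$ independent copies of the law just constructed. For each type there are enough places in the groups for all tiles of that type. Assign the tiles to these places by uniformly random injections, and fill the remaining places with independent tiles having the required laws $P_t$.

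There are $O(m)$ pairs of tiles from a common copy, and each pair falls in one group with probability $O(1/m)$. Hence, for some assignment, all but $O(1)$ groups have law $P_\bt$. The resulting law $Q$ is compatible and has $v(Q)\ge(1-T/N)v^\circ$. As $J\to\infty$, we have $p(Q)\to P_\bt$.
\end{proof}

\subsection{From distributions to permutations}

The converse must allow for arbitrary compatible laws. These may have partial correlations, unequal marginals and dependence of higher order.

\begin{lemma}\label{lem:sound}
Suppose that $\sup_\bt v^*(P_\bt)\ge v^\circ$, the supremum being over lists of all lengths. Then there are permutations for which the fraction of passing points is arbitrarily close to one.
\end{lemma}

\begin{proof}
Choose a sequence of lists $\bt$ and compatible laws $Q$ with $v(Q)\ge v^\circ-o(1)$ and $\|p(Q)-P_\bt\|\to0$. Fix a compatible dependency graph for each $Q$, and let $r$ be the total number of tiles. Limits are taken along this sequence, and implied constants depend only on the word test. In particular, each tile is joined to $O(1)$ others. Each tile inherits a type from its place in its group. For each type $t$ and each fixed function $g$ of a tile's outcomes,
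\begin{equation}\label{eq:avg}
\sum_{\text{tiles of type }t}\big(\E_Q\,g-\E_{P_t}\,g\big)=o(r).
\end{equation}

\emph{Step 1: nearly all degrees are used on nearly identical outcomes.}
By \eqref{eq:avg} and Markov's inequality, there is a positive sequence $\eta\to0$ such that all but $o(r)$ tiles have outcomes in the support of their law $P_t$ with probability at least $1-\eta$. Discard the other tiles. This changes the variance of the total by $o(r)$.

For a remaining port $i$, let $S_i$ be the outcome of the first unit of its block. Let $\omega_i$ and $\sigma(i)$ be the weight and sort of its role. Within a given tile, all block and sensor outcomes are the prescribed functions of the $S_i$, except with probability at most $\eta$. Only $O(r)$ pairs of tiles are dependent, so
\begin{equation}\label{eq:big}
\sum_{i,j}\omega_i\omega_j\cov(S_i,S_j)\ge r\kappa v^\circ-o(r).
\end{equation}

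Let $\Gamma(i)=\{j:|\cov(S_i,S_j)|>\eta\}$. Altering one of two binary variables on an event of probability $\eta$ changes their covariance by at most $\eta$. So if $j\in\Gamma(i)$, every unit in the block of $j$ is correlated with $S_i$, and is either the unit of $S_i$ or one of its neighbors. By \eqref{eq:deg}, the total weight $\omega(\Gamma(i))$ is at most $D_{\sigma(i)}+\Delta_{\sigma(i)}$. All weights are multiples of $M>\Delta_{\sigma(i)}$, so in fact $\omega(\Gamma(i))\le D_{\sigma(i)}$. Thus
\[
\delta_i:=\tfrac14\big[D_{\sigma(i)}-\omega(\Gamma(i))\big]+\sum_{j\in\Gamma(i)}\omega_j\big[\tfrac14-\cov(S_i,S_j)\big]
\]
is a sum of nonnegative terms, and
\[
\sum_j\omega_j\cov(S_i,S_j)=\tfrac14D_{\sigma(i)}-\delta_i+O(\eta).
\]
Since $\sum_i\omega_iD_{\sigma(i)}/4\le r\kappa v^\circ$, inequality \eqref{eq:big} gives $\sum_i\delta_i=o(r)$.

Choose $\eta'\to0$ so that all but $o(r)$ ports have $\delta_i\le\eta'$, and call these ports \emph{tight}. Far enough along the sequence, a tight port has $\omega(\Gamma(i))=D_{\sigma(i)}$, and $\cov(S_i,S_j)\ge1/4-\eta'$ for all $j\in\Gamma(i)$. Binary variables have variance at most $1/4$. Hence, uniformly over tight $i$ and $j\in\Gamma(i)$,
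\begin{equation}\label{eq:equal}
\E S_i=\tfrac12+o(1),\qquad Q(S_i\ne S_j)=o(1),\qquad i\in\Gamma(i).
\end{equation}

\emph{Step 2: the ports form nodes.}
Suppose that $i$ and all members of $\Gamma(i)$ are tight. By \eqref{eq:equal}, $\Gamma(j)=\Gamma(i)$ for each $j\in\Gamma(i)$. Comparing total weights and using (W1), all these ports have the same sort. By (W2), $\Gamma(i)$ contains exactly one port of each role of that sort. Call such a set a \emph{node}. Distinct nodes are disjoint, and ports in distinct nodes satisfy $|\cov(S_i,S_j)|\le\eta$. The relation $j\in\Gamma(i)$ is symmetric and has bounded degree, so all but $o(r)$ ports lie in nodes.

Call a node \emph{interior} if every port of every tile that meets it lies in some node. All but $o(r)$ nodes are interior. Let $u$ be an interior node of sort $\sigma$, and let $i\in u$. A sensor touching $u$ has its other port $l$ in a different node, so
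\[
\cov(S_i,S_iS_l)=\tfrac18+o(1).
\]
By \eqref{eq:equal}, both units of that sensor are correlated with $S_i$. The blocks of $u$ and the sensors touching $u$ contain $D_\sigma+\Delta_\sigma$ units in all. By \eqref{eq:deg}, the unit of $S_i$ has no other neighbors. Therefore
\begin{equation}\label{eq:indep}
S_i\ \text{ is independent of the whole family }\ (S_l:l\notin u).
\end{equation}

\emph{Step 3: the nodes respect the links.}
Let $a,a'$ be roles of one sort. If $(y,a)$ lies in a node, let $\phi_{a\to a'}(y)$ be the tile holding that node's port of role $a'$. This map is injective, and is defined on all but $o(r)$ tiles.

Consider a link $(a\to a';\,b\to b')$ and a tile $y$ for which $i=(y,a)$ and $j=(y,b)$ lie in interior nodes $u$ and $u'$, of sorts $\sigma$ and $\sigma'$. Let $Z$ be the first outcome of the sensor $\{a,b\}$ in $y$. It equals $S_iS_j$ with probability $1-o(1)$, so its covariance with each block unit of $u$ or $u'$ is $1/8+o(1)$.

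Now take any sensor touching $u$, and let $l$ be its other port. If $l\in u'$, the covariance of $Z$ with its first unit is $3/16+o(1)$. Otherwise $S_i,S_j,S_l$ are mutually independent by \eqref{eq:indep}, and that covariance is
\[
\cov(S_iS_j,S_iS_l)+o(1)=\tfrac1{16}+o(1).
\]
For the second unit of the sensor, the limits change sign. The same argument applies to sensors touching $u'$. So if $\nu$ sensors touch both nodes, $Z$ is correlated with at least
\[
D_\sigma+\Delta_\sigma+D_{\sigma'}+\Delta_{\sigma'}-2\nu
\]
units, counting its own. By \eqref{eq:deg}, $\nu\ge2$.

Only one link joins $\sigma$ and $\sigma'$, and only two sensors of that link touch $u$. They are $\{a,b\}$ in tile $y$ and $\{a',b'\}$ in tile $\phi_{a\to a'}(y)$. The second must therefore touch $u'$, which means that
\begin{equation}\label{eq:parallel}
\phi_{a\to a'}(y)=\phi_{b\to b'}(y).
\end{equation}
This identity holds for all but $o(r)$ tiles $y$.

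\emph{Step 4: the permutations pass the test.}
Let $\Omega$ be the set of remaining tiles, and extend each $\phi_{e\to s}$ to a permutation $\pi_s$ of $\Omega$. Applying \eqref{eq:parallel} to the three links in \eqref{eq:links} shows that $\phi_{w\to sw}=\pi_s$ outside $o(r)$ tiles. Also $\phi_{e\to sw}=\phi_{w\to sw}\circ\phi_{e\to w}$, since both sides move within one node. By injectivity and induction on the length of $w$, we have $\phi_{e\to w}=\pi_w$ outside $o(r)$ tiles. Hence, with $o(r)$ exceptions, $\pi_wy=y$ if and only if $(y,e)$ and $(y,w)$ lie in the same node.

Fix a type $t$ and a word $w$, and consider the tiles of type $t$ for which both ports lie in nodes. If $w\sim_te$, the two outcomes agree with probability at least $1-\eta$, so the nodes coincide. Suppose instead that $w\not\sim_te$, and let $g$ be the product of the two outcomes. Then $\E_{P_t}g=1/4$. Under $Q$, its expectation is $1/2+o(1)$ if the nodes coincide and $1/4+o(1)$ if they do not. By \eqref{eq:avg}, they coincide for only $o(r)$ tiles.

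Thus all but $o(r)$ tiles $y$ satisfy $\{w:\pi_wy=y\}=\{w:w\sim_te\}$, where $t$ is the type of $y$. This set belongs to $\mathcal F$, so these tiles pass.
\end{proof}

\subsection{Uncomputability}

\begin{proof}[Proof of Theorem~\ref{thm:unc}]
Suppose that such an algorithm exists. We first extend it to the laws $P_\bt$, which are not strictly positive. For rational $\epsilon\in(0,1/2)$, obtain $P_\bt^\epsilon$ by flipping each of the $k$ outcomes independently with probability $\epsilon$. This preserves the dependency graph, so $P_\bt^\epsilon$ is a rational benchmark. Since $P_\bt^\epsilon\ge(1-\epsilon)^kP_\bt$ and $P_\bt^\epsilon\to P_\bt$ as $\epsilon\to0$, Lemma~\ref{lem:concave} gives
\[
v^*(P_\bt)=\inf_\epsilon\ (1-\epsilon)^{-k}\,v^*(P_\bt^\epsilon).
\]
By interleaving runs of the algorithm over all $\epsilon$, we can eventually verify any true inequality $v^*(P_\bt)<q$ with $q$ rational.

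Given a Turing machine, form the word test supplied by Proposition~\ref{prop:bclv}. Search for an integer $N>T$ such that
\begin{equation}\label{eq:search}
v^*(P_\bt)<(1-T/N)\,v^\circ\qquad\text{for all lists $\bt$ of length }N,
\end{equation}
again interleaving the computations. Each $N$ requires finitely many verifications, so the search ends if such an $N$ exists. If the machine halts, Lemma~\ref{lem:complete} shows that there is none. If it does not halt, Lemma~\ref{lem:sound} gives $\sup_\bt v^*(P_\bt)<v^\circ$, and \eqref{eq:search} holds for all large $N$. Running the search alongside the machine would decide the halting problem, which is impossible.

Finally, approximations to prescribed accuracy would give a sequence of upper bounds with infimum $v^*(P)$, so they cannot be computed either.
\end{proof}

\begin{corollary}\label{cor:dom}
Fix a rational $\alpha\in(0,1)$. Suppose that a method gives honest intervals for every design in Theorem~\ref{thm:unc}, and that $\sqrt n\,|C_m|$ converges in probability to a constant at every benchmark. Suppose also that an algorithm computes this constant, to any prescribed accuracy, from the design and a rational benchmark. Then the constant is never smaller than the corresponding limit for $C_m^*$, and it is strictly larger for some design and benchmark.
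\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:opt}. If equality always held, we could compute $v^*(P)$ by dividing the constant by $2z$ and squaring, contrary to Theorem~\ref{thm:unc}.
\end{proof}

\section{Discussion}

For finitely valued outcomes and repeated designs, the precision that recorded edges and degrees allow is given by $v^*$. The integer program finds this value when outcomes are independent with a common mean. In general no refinement of it can do so. Theorem~\ref{thm:unc} applies to any computable sequence of upper bounds for $v^*$, including those from hierarchies of linear, semidefinite or integer programs.

The two theorems are consistent with each other. For a given sample, \eqref{eq:vhat} is a finite optimization problem with polynomial constraints, and its value converges at every benchmark. What cannot be computed in general is how large the sample must be for that value to be near its limit. A more unfavorable pattern of dependence may first become possible at a very large sample size. The estimator \eqref{eq:vhat} is meant to establish attainability, and we do not propose it for routine computation.

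We note three limits of these results. (i) The group sizes and degrees in Theorem~\ref{thm:unc} grow with the Turing machine. The theorem does not say that $v^*$ is uncomputable for any one design, and small designs may admit exact solutions. (ii) The gap in Corollary~\ref{cor:dom} may be very small. We do not know whether $v^*$ can be approximated within a universal constant factor, although the integer program does not achieve this. (iii) Theorem~\ref{thm:opt} compares lengths in probability, at strictly positive benchmarks. It does not cover expected length, continuous outcomes, or a single recruitment tree that grows with the sample.

\begin{thebibliography}{99}

\bibitem[Aldous and Lyons(2007)]{al}
Aldous D, Lyons R (2007) Processes on unimodular random networks. Electronic Journal of Probability 12:1454--1508

\bibitem[Aronow et~al(2014)]{agl}
Aronow PM, Green DP, Lee DKK (2014) Sharp bounds on the variance in randomized experiments. The Annals of Statistics 42(3):850--871

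\bibitem[Aronow et~al(2016)]{acz}
Aronow PM, Crawford FW, Zubizarreta JR (2016) Confidence intervals for means under constrained dependence. arXiv:1602.00359

\bibitem[Baldi and Rinott(1989)]{br}
Baldi P, Rinott Y (1989) On normal approximations of distributions in terms of dependency graphs. The Annals of Probability 17(4):1646--1650

\bibitem[Bowen et~al(2024a)]{bclv}
Bowen L, Chapman M, Lubotzky A, Vidick T (2024a) The Aldous--Lyons conjecture I: subgroup tests. arXiv:2408.00110

\bibitem[Bowen et~al(2024b)]{bcv}
Bowen L, Chapman M, Vidick T (2024b) The Aldous--Lyons conjecture II: undecidability. arXiv:2501.00173

\bibitem[Cs\'oka(2012)]{csoka}
Cs\'oka E (2012) An undecidability result on limits of sparse graphs. Electronic Journal of Combinatorics 19(2)

\bibitem[Gabow(1983)]{gabow}
Gabow HN (1983) An efficient reduction technique for degree-constrained subgraph and bidirected network flow problems. In: Proceedings of the 15th ACM Symposium on Theory of Computing, pp 448--456

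\bibitem[Gao and Ding(2023)]{gd}
Gao M, Ding P (2023) Causal inference in network experiments: regression-based analysis and design-based properties. arXiv:2309.07476

\bibitem[Harshaw et~al(2021)]{hms}
Harshaw C, Middleton JA, S\"avje F (2021) Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709

\bibitem[Ji et~al(2020)]{mip}
Ji Z, Natarajan A, Vidick T, Wright J, Yuen H (2020) $\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383

\bibitem[K\"uhne and Yashfe(2022)]{ky}
K\"uhne L, Yashfe G (2022) On entropic and almost multilinear representability of matroids. arXiv:2206.03465

\bibitem[Li(2023)]{li}
Li CT (2023) Undecidability of network coding, conditional information inequalities, and conditional independence implication. IEEE Transactions on Information Theory 69(6):3493--3510

\bibitem[Park and Wager(2026)]{pw}
Park B, Wager S (2026) Neyman jackknife: design-based variance estimation for causal inference under interference. arXiv:2604.24017

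\bibitem[Yap(2026)]{yap}
Yap L (2026) Variance estimation with dependence and heterogeneous means. arXiv:2603.11497

\end{thebibliography}

\end{document}
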